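# Model-Free Federated Distillation with Arbitrary Architectures: Doubly Logarithmically Many Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies federated learning among $n$ devices that keep their data and their model architectures secret and exchange only predictions, with reliability weights, on a public unlabeled dataset. Existing guarantees for such distillation schemes mainly concern idealized updates in a function space or kernel-like models. We give a guarantee for arbitrary non-convex model classes and determine how many rounds it requires. Suppose that every class contains the ground truth, that every device can solve weighted training problems, and that models fitting a local dataset have error at most $\delta$ on the *local* distribution. Then every device can reach error $O(\delta)$ on the *global* distribution in $O(\log\log(1/\delta)+\log S)$ rounds, where $S\le n$ bounds the ratio of local to global densities. No density is estimated. Instead, each device measures its reliability by trying to contradict its own predictions. We also prove a lower bound for all protocols with polynomial-length messages. Together, the bounds show that error $K\delta$ takes $\Theta(\log\log_K(1/\delta)+\log_K S)$ rounds, up to an additive constant, whenever $\max\{1000,\log S\}\le K\le 1/(36\delta)$. The doubly logarithmic term is already necessary for four devices, whereas three devices need only two rounds.

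## I. Introduction

Networks of sensors, phones and vehicles hold data that their owners are unwilling to upload. Federated learning (FL) [2] trains models on such data by averaging parameters, which forces all participants to use one architecture. Federated distillation [3], [4] removes this restriction. The devices exchange outputs on a public unlabeled dataset, so each can run a model of its own choice and keep it secret.

Taya *et al.* [1] brought distillation to multi-hop networks with consensus-based multi-hop federated distillation (CMFD). They observed that learning is convex in a function space, and they proved convergence of a meta-algorithm that adds and averages functions freely. An actual device can only produce functions that its architecture represents, and [1] notes that CMFD itself has no convergence guarantee. Three questions remain.

*Convergence with arbitrary models:* Can devices with different non-convex model classes reach a globally accurate model by exchanging predictions? Averaging is not enough. Appendix A gives an example in which it stays at error $1-1/n$, although every local problem is solved exactly.

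*Reliability under non-IID data:* When the data are not independent and identically distributed (IID) across devices, most devices may be wrong at any given input. Estimating which of them to trust is posed as future work in [1]. The local densities would give the answer, but they are unknown and may be far harder to learn than the labels.

*Number of rounds:* Every network-wide exchange is slow in a multi-hop network. How many are needed?

We answer these questions for devices equipped with a training oracle. Each device trains *challengers*, which are models that fit its private data but contradict its current predictions where other devices dispute them. A wrong prediction can always be contradicted, because the ground truth fits the private data. A correct prediction in the device's own region rarely can, because the challenger must generalize there too. Counting successful challenges therefore gives a reliability weight. Table I compares the resulting guarantee with earlier ones.

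**Table I. Guarantees for distillation-based FL**

| Work | Models | Guarantee |
|---|---|---|
| Meta-algorithm [1] | All of $L^2$ | Optimization error with exact functional gradients |
| [7] | Kernel regression, two devices | Recovery by an infinite ensemble |
| [8] | One common kernel | Nearly minimax rate for the pooled data |
| [6] | Different networks with frozen kernels and alignment conditions | Stationarity up to a heterogeneity term |
| This paper | Arbitrary different classes with training oracles | Global error of the order of the local error, with upper and lower bounds on rounds |

Our contributions are as follows.

1. We give an algorithm with which every device obtains a single model in its own class with global error $O(\delta)$, where $\delta$ is the average local error. The constant does not depend on the number of devices, the network or the data skew $S$. Each device trains $O(\log(S/\delta))$ models (Theorem 1).
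2. With more local training, $O(\log\log(1/\delta)+\log S)$ rounds suffice. More generally, we give a tradeoff between rounds and error (Theorem 2).
3. We prove that no protocol with polynomial-length messages improves this tradeoff by more than a constant factor, once the permitted error is at least $\delta\max\{1000,\log S\}$ (Theorem 3 and Corollary 1). The lower bound allows unlimited local computation.
4. We show that the need for many rounds begins at exactly four devices (Theorem 3 and Proposition 2).

Section II reviews earlier work, and Section III defines the problem. Section IV presents the algorithm and its analysis, Section V gives the lower bound, and Section VI concludes. The proofs are in the appendices.

## II. Related works

*Distillation:* FedMD [3] and FedDF [4] distill heterogeneous models through a server, and CMFD [1] does so between neighbors. A later function-space ADMM [5] improves on CMFD empirically and is interpreted through control theory. Fang *et al.* [6] analyze asynchronous distillation between different networks. Under frozen-kernel and alignment conditions, they prove convergence to a neighborhood of stationarity whose size grows with the heterogeneity. Afonin and Karimireddy [7] ask for FL that accesses models only by fitting and predicting, and they analyze two kernel regressors. Park *et al.* [8] obtain nearly minimax rates when all devices use the same kernel. Their rate involves the pooled sample size, whereas ours involves the local sample size but requires no linear structure.

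*Reliability weighting:* Mansour *et al.* [9] showed that weighting local predictors by the local densities transfers their accuracy to mixtures. Practical schemes approximate these weights with discriminators or density models [10], [11]. The closest precursor of our algorithm is Rejectron, by Goldwasser *et al.* [12]. It lets one learner abstain on test points by finding models that agree on the training set and disagree on the test set, and we take the idea of challengers from it. For $m$ samples and capacity $d$, its guarantee is of order $\sqrt{d/m}$ up to logarithms, which is optimal for that problem. Our devices use one another's votes to direct the challenges and reach order $d/m$. The halving of weights comes from the weighted majority algorithm [13].

*Communication in distributed learning:* Distributed boosting [14] and collaborative PAC learning [15], [16] handle arbitrary local distributions in logarithmically many rounds, but they transmit labeled examples and use a common class. Agreement protocols [17] exchange only predictions, between parties that hold different features of the same examples. Our lower bound uses round elimination [18] in the multi-party form of Alon *et al.* [19] and Assadi [20], which hides one relevant subproblem among many decoys. The new ingredient is an instance in which all classes contain the same ground truth and every decoy is locally accurate.

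## III. Problem statement

There are $n$ devices, an input space $\mathcal X$, a finite label set $\mathcal Y$ and a ground truth $f^\star:\mathcal X\to\mathcal Y$. Device $i$ has an unknown input distribution $\mu_i$. As in [1], let
$$
\mu=\frac1n\sum_{i=1}^n\mu_i,\qquad \nu_i=\frac{d\mu_i}{d\mu},\qquad \frac1n\sum_{i=1}^n\nu_i\equiv1 .
$$
Let $S\ge1$ be a known bound on all $\nu_i$, called the *skew*. The value $S=n$ is always valid. The global and local errors of a model $h$ are $\mathsf L_\mu(h)=\mu\{h\ne f^\star\}$ and $\mathsf L_{\mu_i}(h)=\mu_i\{h\ne f^\star\}$. We write $\log$ for $\log_2$.

Device $i$ has a secret finite class $\mathcal H_i$ with $\ln|\mathcal H_i|\le d$. For example, any neural network (NN) with $b$ bits of parameters has $d=b\ln2$. The device also has a dataset $\mathcal D_i$ of $m$ independent samples from $\mu_i$, labeled by $f^\star$. Let $\mathcal V_i\subseteq\mathcal H_i$ be the set of models that fit $\mathcal D_i$.

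All devices share $M$ unlabeled samples $\mathcal D_{\rm s}$, drawn independently from $\mu$ and independently of the local data. We write $\langle\cdot\rangle$ for the average over $x\in\mathcal D_{\rm s}$ and put $\hat{\mathsf L}(h)=\langle\mathbb 1[h\ne f^\star]\rangle$.

**Assumption 1 (training).** Each $\mathcal H_i$ contains $f^\star$. Given a cost $c:\mathcal D_{\rm s}\times\mathcal Y\to[0,1]$, the *trainer* of device $i$ returns some $h\in\mathcal V_i$ with
$$
\langle c(x,h(x))\rangle\le\langle c(x,f^\star(x))\rangle. \tag{1}
$$

Exact minimization over $\mathcal V_i$ is sufficient for (1), but not necessary. To *distill* a labeling $z$ of $\mathcal D_{\rm s}$ means to call the trainer with cost $\mathbb 1[y\ne z(x)]$. By (1) and the triangle inequality, the resulting model satisfies
$$
\hat{\mathsf L}(h)\le2\hat{\mathsf L}(z). \tag{2}
$$

**Assumption 2 (local generalization).** The numbers $\delta_i=\max_{h\in\mathcal V_i}\mathsf L_{\mu_i}(h)$ satisfy $\frac1n\sum_i\delta_i\le\delta$ for a known $\delta\in(0,1/16]$.

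A model with local error above $\delta$ fits $\mathcal D_i$ with probability at most $e^{-m\delta}$. Hence the inequality in Assumption 2 holds with probability at least $1-\zeta$ for
$$
\delta=\frac{d+\ln(n/\zeta)}{m}. \tag{3}
$$
It may also hold for a much smaller $\delta$, for instance when $\mathcal H_i$ reflects local pretraining. It places no restriction on a model outside the support of $\mu_i$.

**Assumption 3 (public data).** $M\ge S\,(d+\ln(2n/\zeta))/\delta$, where $\zeta\in(0,1)$ is the permitted failure probability.

In one *round*, every device simultaneously sends one message to all devices. On a connected multi-hop network, flooding implements a round without a server in as many steps as the diameter. Conversely, a round can simulate one step of communication between neighbors, so lower bounds on rounds apply to every topology.

The goal is for each device to output $f_i\in\mathcal H_i$ with $\mathsf L_\mu(f_i)\le K\delta$, for a small *overhead* $K$. Under (3), constant overhead gives every device the guarantee it would have had if its own samples had come from $\mu$.

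## IV. Reliability-weighted federated distillation

### A. Algorithm

Device $i$ keeps a base model $b_i$ and a reliability $\rho_i(x)\in(0,1]$ for each public point. The vote for label $y$ and the opposition to device $i$ are
$$
v_y(x)=\frac1n\sum_{i}\rho_i(x)\mathbb 1[b_i(x)=y],\qquad o_i(x)=\sum_{y\ne b_i(x)}v_y(x).
$$

**Algorithm 1: $\mathrm{Vote}(z,k,T)$**

1. Each device distills the labeling $z$ into $b_i$ and sets $\rho_i\equiv1$.
2. Repeat the following phase $T$ times.
   - The devices exchange $b_i$ and $\rho_i$ on $\mathcal D_{\rm s}$. Device $i$ computes $o_i$ and keeps it fixed for the phase.
   - Device $i$ repeats the following $k$ times. It trains a challenger $g$ with cost $\rho_i(x)o_i(x)\mathbb 1[y=b_i(x)]$, and then halves $\rho_i(x)$ wherever $g(x)\ne b_i(x)$.
3. The devices exchange $\rho_i$ once more and return $\hat y(x)=\arg\max_y v_y(x)$, breaking ties by a common rule.

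This takes $T+1$ rounds. For each public point, a message contains one label and the number of halvings.

The accelerated algorithm first restarts Algorithm 1 several times, each time with one phase and many challengers.

**Algorithm 2, with an integer parameter $16\le k\le1/\delta$**

1. Let $z_0$ be any common labeling, and let $Q=\lceil\log\log_k(1/\delta)\rceil$.
2. For $j=0,\dots,Q-1$, set $z_{j+1}=\mathrm{Vote}(z_j,k_j,1)$, where $k_j=\lceil80S^2\delta^{-2^{-j-1}}\rceil$.
3. Compute $\hat y=\mathrm{Vote}(z_Q,k,T)$, where $T=\lceil16\log_kS\rceil+15$.
4. Each device distills $\hat y$ into its output $f_i$.

### B. Convergence analysis

We first transfer local accuracy to the public dataset. We then show that the weighted disagreement contracts, and that small weighted disagreement implies a correct vote. Throughout this subsection, Assumptions 1–3 hold, probabilities are over $\mathcal D_{\rm s}$, and $\varepsilon=3\delta$.

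**Lemma 1.** With probability at least $1-\zeta$, all choices of $h_i\in\mathcal V_i$ satisfy
$$
\frac1n\sum_i\langle\nu_i\mathbb 1[h_i\ne f^\star]\rangle\le\varepsilon, \tag{4}
$$
$$
\mathsf L_\mu(h_i)\le2\hat{\mathsf L}(h_i)+2\delta\quad\text{for every }i. \tag{5}
$$

*Proof:* See Appendix B.

Define the weighted disagreement at $x$ by
$$
\phi(x)=\sum_{y\ne y'}v_y(x)v_{y'}(x)=\frac1{n^2}\sum_{i,j}\rho_i(x)\rho_j(x)\mathbb 1[b_i(x)\ne b_j(x)],
$$
where the sums are over ordered pairs. Let $\Phi_t$ be the value of $\langle\phi\rangle$ after $t$ phases.

**Lemma 2.** Algorithm 1 satisfies $\Phi_0\le\min\{1,4\hat{\mathsf L}(z)\}$ and $\Phi_{t+1}\le(4/k)\Phi_t$.

**Lemma 3.** If (4) holds, then for every integer $\tau\ge0$,
$$
\hat{\mathsf L}(\hat y)\le2\varepsilon\Big(1+\frac{kT}{\tau+1}\Big)+2S^2\,4^\tau\,\Phi_T. \tag{6}
$$

*Proof of Lemmas 2 and 3:* See Appendix C.

Lemma 2 uses no convexity. Of two devices that disagree, at least one is wrong, and $f^\star$ is a challenger that exposes all of that device's mistakes at once. In Lemma 3, the skew multiplies only the term that decays geometrically. It therefore affects the number of rounds and not the final error.

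**Theorem 1.** Run $\mathrm{Vote}(z,16,T)$ from any $z$, with $T=\lceil\log(S^2/\delta)\rceil$, and let each device distill the result into $f_i$. This uses $T+1$ rounds and $16T+2$ trainer calls per device. With probability at least $1-\zeta$, every device has $\mathsf L_\mu(f_i)\le976\,\delta$.

**Theorem 2.** Algorithm 2 uses at most
$$
2\log\log_k(1/\delta)+16\log_kS+19
$$
rounds, $O(S^2\delta^{-1/2}+kT)$ trainer calls per device, and messages of $O(M\log(|\mathcal Y|S/\delta))$ bits. With probability at least $1-\zeta$, every device has
$$
\mathsf L_\mu(f_i)\le61\,k\delta .
$$

*Proof of Theorems 1 and 2:* See Appendix D.

The acceleration comes from balancing the two terms in (6). A restart turns error $\eta\ge\delta$ into error $O(S\sqrt{\eta\delta})$, so it roughly takes the square root of the overhead. We have not optimized the constants.

### C. Implementation for neural networks

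Training a challenger is a weighted classification problem. Each public point receives every label other than $b_i(x)$, with weight $\rho_i(x)o_i(x)$, and the private samples receive weights large enough to be fitted. No device needs information about another architecture.

We do not claim that stochastic gradient descent always achieves (1). The next result covers inexact training, classes that only approximate $f^\star$, and the squared loss considered in [1]. Here $\mathcal V_i$ may be any subset of $\mathcal H_i$ chosen independently of $\mathcal D_{\rm s}$, such as the near-minimizers of an empirical risk with noisy labels.

**Proposition 1.**

(a) Suppose that Assumptions 2 and 3 hold, and that the trainers satisfy (1) up to an additive $\alpha$. The classes need not contain $f^\star$. With probability at least $1-\zeta$, the procedure of Theorem 1 gives $\mathsf L_\mu(f_i)=O(\delta\log(S/\delta)+S^2\alpha)$ for all $i$.

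(b) Let $\mathcal Y=[0,1]$, and let Assumptions 1–3 hold with the squared error in place of the classification error. With $O(\log(S/\delta))$ rounds and trainer calls per device, all devices attain $\|f_i-f^\star\|^2_{L^2_\mu}=O(\delta)$ with probability at least $1-\zeta$.

*Proof:* See Appendix E.

## V. Performance limits

A *protocol* may be randomized, may compute without limit, and may send arbitrary $B$-bit messages. It is *black-box* if device $i$ accesses $\mathcal H_i$ and $\mathcal D_i$ only by calling its trainer and reading the returned predictions on $\mathcal D_{\rm s}$, and outputs one of the returned models. Algorithms 1 and 2 use only this access. A run *succeeds* if the output of device 1 has global error at most $K\delta$.

**Theorem 3.** Fix $n\ge4$, a skew $S$ with $\min\{n,8\}\le S\le n$, an integer $K\ge1$, and $0<\delta\le1/(36K)$. Let the integer $r\ge0$ satisfy
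$$
\text{(i)}\quad 2^{r+1}<\log_{16K}(1/\delta)\qquad\text{or}\qquad\text{(ii)}\quad 8\,\big(72K(r+1)\big)^{r+1}\le S .
$$
In each of the following regimes, and for any public sample size $M$, there is a distribution over binary instances, including their trainers, that have skew at most $S$, satisfy Assumptions 1 and 2, and have the stated property.

(a) Fix $m$ and let $d\to\infty$. Every $r$-round protocol with $B\le e^{d/(2r+2)}$ succeeds with probability $o(1)$. This remains true if all local datasets are published.

(b) Let $m\to\infty$ and $d=9(r+1)m\delta$. Every black-box $r$-round protocol with $B\le e^{m\delta/2}$ succeeds with probability $o(1)$.

*Proof:* See Appendix F.

Part (a) covers all protocols, in a regime where the local knowledge lies in the secret classes. Part (b) covers the regime of (3). It shows that, for fixed $r$, black-box protocols with polynomial-length messages have worst-case error $\Omega((d/m)^{1-2^{-r-1}})$. To reach error $O(d/m)$, they need $\Omega(\log\log(m/d))$ rounds.

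Let $R$ be the least number of rounds in which some protocol gives all devices error at most $K\delta$, with probability at least $2/3$, on every instance with skew at most $S$ that satisfies Assumptions 1–3 for $\zeta=1/3$. Messages may have any length polynomial in $n,m,d,M,1/\delta$ and $\log|\mathcal Y|$.

**Corollary 1.** If $n\ge4$, $\min\{n,8\}\le S\le n$, and the integer $K$ satisfies $\max\{1000,\log S\}\le K\le1/(36\delta)$, then
$$
1+R=\Theta\big(1+\log\log_K(1/\delta)+\log_KS\big),
$$
with absolute constants.

*Proof:* For the upper bound, apply Theorem 2 with $k=\lfloor K/61\rfloor\ge\max\{16,K^{1/3}\}$.

For the lower bound, take the smallest $M$ permitted by Assumption 3. As $d\to\infty$, polynomial-length messages meet the condition of Theorem 3(a), so $r=R$ violates both (i) and (ii). Since $16K\le K^2$, the failure of (i) gives $R+2\ge\log\log_K(1/\delta)$. If $R+1\le K$, the failure of (ii) gives $S<(576K^2)^{R+1}\le K^{3(R+1)}$. Otherwise $R+1>K\ge\log S$. In both cases $R+1\ge\frac13\log_KS$. ∎

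Thus, for any fixed $n\ge4$ and arbitrary local distributions, constant overhead takes $\Theta(\log\log(1/\delta))$ rounds. Smaller networks behave differently.

**Proposition 2.** If $n\le3$ and Assumptions 1–3 hold, two rounds give every device global error at most $86\,\delta$ with probability at least $1-\zeta$.

*Proof:* See Appendix G.

With three devices, every dispute includes a device that stands alone, and that device can check its own claim. With four, a dispute can have two devices on each side, and a device cannot tell whether it or its ally holds the relevant data.

## VI. Conclusion

We showed that exchanging predictions turns local generalization into global generalization, at a constant cost in error, for arbitrary secret model classes with training oracles. The reliability weights come from retraining alone. We also determined the number of rounds up to a constant factor for overheads from $\max\{1000,\log S\}$ to $1/(36\delta)$.

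Several questions remain open. For constant overhead and growing skew, our bounds on the skew term are $O(\log S)$ and $\Omega(\log S/\log\log S)$. In the regime $\delta\approx d/m$, our lower bound covers only black-box protocols, and other uses of the private inputs might save rounds. Finally, the messages contain no private examples, but we have not proved a formal privacy guarantee.

## Appendix A. Toy model

Let $n\ge4$, $\mathcal X=\mathcal D_{\rm s}=\{1,\dots,n\}$ and $f^\star\equiv0$, and let $\mu_i$ be the point mass at $i$. Put $\mathcal H_i=\{f^\star,h_i\}$, where $h_i(x)=\mathbb 1[x\ne i]$. Both models have zero local error.

Suppose that device $i$ starts at $h_i$ and repeatedly minimizes its local loss plus the squared distance to a weighted average of its neighbors. Up to a constant, this distance equals the weighted average of the squared distances to the individual neighbors. Each of these is $2/n$ for $h_i$ and $(n-1)/n$ for $f^\star$. Hence no device ever moves, on any graph, and the global error stays at $1-1/n$.

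In Algorithm 1 with $b_i=h_i$, every challenger is $f^\star$. After one phase, the correct label has vote $1/n$ and the wrong label has vote $(n-1)2^{-k}/n$. The vote is correct everywhere once $2^k\ge n$.

## Appendix B. Proof of Lemma 1

Put $u=d+\ln(2n/\zeta)$. Any random variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Markov's inequality, the mean $\bar X$ of $M$ independent copies therefore satisfies each of
$$
\bar X\le2\mathbb EX+u/M,\qquad \mathbb EX\le2\bar X+2u/M
$$
with failure probability at most $e^{-u}$.

For each $i$ and $h\in\mathcal V_i$, apply the first inequality to $\nu_i\mathbb 1[h\ne f^\star]/S$, whose mean under $\mu$ is at most $\delta_i/S$. Apply the second to $\mathbb 1[h\ne f^\star]$. The total failure probability is at most $2ne^{d-u}=\zeta$.

Since $Su/M\le\delta$, we obtain (5) and $\langle\nu_i\mathbb 1[h\ne f^\star]\rangle\le2\delta_i+\delta$. Averaging over $i$ gives (4). The same proof applies to any loss with values in $[0,1]$. ∎

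## Appendix C. Proofs of Lemmas 2 and 3

*Lemma 2.* Clearly $\phi\le1$. We also have
$$
\mathbb 1[b_i\ne b_j]\le\mathbb 1[b_i\ne b_j]\big(\mathbb 1[b_i\ne f^\star]+\mathbb 1[b_j\ne f^\star]\big). \tag{7}
$$
Together with (2), this gives $\Phi_0\le4\hat{\mathsf L}(z)$.

Consider phase $t+1$. Let $\rho_i$ and $\rho_i'$ be the reliabilities at its start and end, and put
$$
W_i=\langle\rho_io_i\rangle,\qquad E_i=\langle\rho_i'o_i\mathbb 1[b_i\ne f^\star]\rangle .
$$
Then $\frac1n\sum_iW_i=\Phi_t$. Suppose that a challenger $g$ is trained when the reliability is $\tilde\rho_i\ge\rho_i'$. By (1),
$$
\langle\tilde\rho_io_i\mathbb 1[g\ne b_i]\rangle\ge\langle\tilde\rho_io_i\mathbb 1[f^\star\ne b_i]\rangle\ge E_i. \tag{8}
$$
The subsequent halving thus decreases $\langle\tilde\rho_io_i\rangle$ by at least $E_i/2$. This quantity starts at $W_i$ and stays nonnegative through $k$ halvings, so $E_i\le2W_i/k$. By (7), symmetry and $\rho_j'\le\rho_j$,
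$$
\Phi_{t+1}\le\frac2{n^2}\sum_{i,j}\big\langle\rho_i'\rho_j\mathbb 1[b_i\ne f^\star]\mathbb 1[b_i\ne b_j]\big\rangle=\frac2n\sum_iE_i\le\frac4k\Phi_t .\qquad∎
$$

*Lemma 3.* Let $g_{i,1},\dots,g_{i,kT}$ be the challengers of device $i$. Call $i$ *good at $x$* if $b_i(x)=f^\star(x)$ and $\rho_i(x)$ was halved at most $\tau$ times. When $b_i(x)$ is correct, every challenger that causes a halving is wrong at $x$. Hence the sum of $\nu_i(x)/n$ over the devices that are not good is at most
$$
\beta(x):=\frac1n\sum_i\nu_i(x)\Big(\mathbb 1[b_i(x)\ne f^\star(x)]+\frac1{\tau+1}\sum_{l=1}^{kT}\mathbb 1[g_{i,l}(x)\ne f^\star(x)]\Big).
$$
By (4), $\langle\beta\rangle\le\varepsilon(1+kT/(\tau+1))$.

Suppose that $\beta(x)\le1/2$. The sum of $\nu_i(x)/n$ over the good devices is then at least $1/2$, so at least $n/(2S)$ devices are good. Thus $v_{f^\star(x)}(x)\ge2^{-\tau}/(2S)$. If $\hat y(x)$ is wrong, it has at least this vote too, and so $\phi(x)\ge4^{-\tau}/(2S^2)$. Therefore, at every public point,
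$$
\mathbb 1[\hat y(x)\ne f^\star(x)]\le2\beta(x)+2S^24^\tau\phi(x). \tag{9}
$$
Averaging proves (6). ∎

## Appendix D. Proofs of Theorems 1 and 2

We work on the event of Lemma 1. For $k\ge16$, take $\tau=\lfloor T/2\rfloor$ in (6). Since $4^\tau\le k^{T/4}$ and $4/k\le k^{-1/2}$, Lemma 2 gives
$$
\hat{\mathsf L}(\hat y)\le2\varepsilon(1+2k)+2S^2k^{-T/4}\Phi_0 .
$$
Suppose that
$$
S^2k^{-T/4}\Phi_0\le\varepsilon. \tag{10}
$$
Then $\hat{\mathsf L}(\hat y)\le5k\varepsilon=15k\delta$. By (2) and (5), $\mathsf L_\mu(f_i)\le60k\delta+2\delta\le61k\delta$.

In Theorem 1, we have $k=16$, $\Phi_0\le1$ and $2^{-T}\le\delta/S^2$. Hence (10) holds, which proves that theorem.

For Theorem 2, we show by induction that
$$
\hat{\mathsf L}(z_j)\le400S^2\varepsilon\,\delta^{-2^{-j}}. \tag{11}
$$
For $j=0$, the right-hand side exceeds 1. Assume (11) for $j$, and put $u_j=\delta^{-2^{-j-1}}\ge1$. Lemma 2 and (6), with $T=1$ and $\tau=0$, give
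$$
\hat{\mathsf L}(z_{j+1})\le2\varepsilon(1+k_j)+\frac{32S^2}{k_j}\cdot400S^2\varepsilon u_j^2\le4\varepsilon+320S^2\varepsilon u_j\le400S^2\varepsilon u_j .
$$
This is (11) for $j+1$.

By the choice of $Q$, we have $\delta^{-2^{-Q}}\le k$. The last call to Algorithm 1 therefore starts with $\Phi_0\le1600S^2k\varepsilon$. Its value of $T$ satisfies $k^{T/4}\ge S^4k^{15/4}\ge2048S^4k$, so (10) holds.

The number of rounds is $2Q+T+1$, which is at most the stated bound. For $j<Q$ we have $u_j>\sqrt k\ge4$, and so $u_{j+1}=\sqrt{u_j}\le u_j/2$. Hence $\sum_{j<Q}k_j=O(S^2\delta^{-1/2})$. This bounds the number of trainer calls and shows that each halving count fits in $O(\log(S/\delta))$ bits. ∎

## Appendix E. Proof of Proposition 1

(a) The right-hand side of (8) becomes $E_i-\alpha$, so $E_i\le2W_i/k+\alpha$. For $k=16$, this gives $\Phi_{t+1}\le\Phi_t/4+2\alpha$ and hence $\Phi_T\le4^{-T}+3\alpha$. Lemmas 1 and 3 do not use (1). Taking $\tau=0$, we obtain
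$$
\hat{\mathsf L}(\hat y)\le2\varepsilon(1+16T)+2S^2(4^{-T}+3\alpha).
$$
The final distillation has $\hat{\mathsf L}(f_i)\le2\hat{\mathsf L}(\hat y)+\alpha$, and (5) completes the proof.

(b) Regard a model $h$ as the classifier $(x,u)\mapsto\mathbb 1[h(x)\ge u]$ on $\mathcal D_{\rm s}\times[0,1]$, with $u$ uniform. Run the phases of Theorem 1 on this space, from arbitrary $b_i\in\mathcal V_i$. Integrating a cost over $u$ gives a cost permitted by Assumption 1, so the contraction in Lemma 2 and the pointwise bound (9) remain valid. For each $x$, a message is a step function of $u$ with at most $16T+1$ jumps.

Put $\omega(x,u)=2|u-f^\star(x)|\le2$. The integral of $\omega$ over the values of $u$ misclassified by $h$ is exactly $(h(x)-f^\star(x))^2$. Multiply (9) by $\omega$, take $\tau=\lfloor T/2\rfloor$, and use Lemma 1 for the squared loss. This gives
$$
\Big\langle\int_0^1\omega(x,u)\,\mathbb 1[\hat y(x,u)\text{ is wrong}]\,du\Big\rangle\le66\varepsilon+4\delta .
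$$

Set $z(x)=\int_0^1\hat y(x,u)\,du$. If the wrong values of $u$ have total length $l$, then $|z(x)-f^\star(x)|\le l$, while the integral of $\omega$ over them is at least $l^2/2$. Thus $\langle(z-f^\star)^2\rangle=O(\delta)$. Training with cost $(y-z(x))^2$ gives $\langle(f_i-f^\star)^2\rangle\le4\langle(z-f^\star)^2\rangle$. The squared-loss version of (5) finishes the proof. ∎

## Appendix F. Proof of Theorem 3

Each class will consist of the leaves of a tree of depth $r+1$, one of which is $f^\star$. A device's own tree will reveal nothing about which leaf this is, and each round will uncover at most one level.

### 1) Parameters

Put $\sigma_{-1}=1$, and choose parameters as follows for $0\le\ell\le r$.

- Under (i), let $q=1$, $\lambda=1/4$ and $\sigma_\ell=\delta^{1-2^{-\ell-1}}$.
- Under (ii), let $q=72K(r+1)$ and $\sigma_\ell=1-\frac{\ell+1}{2r+2}$, and choose a rational $\lambda\in(8K\delta,9K\delta]$.

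Define
$$
\theta_\ell=\frac{\sigma_\ell/q}{\sigma_\ell/q+(\sigma_{\ell-1}-\sigma_\ell)/4}.
$$
Under (i), we have $\theta_\ell<4\sigma_\ell/\sigma_{\ell-1}$, $\sigma_\ell^2=\delta\sigma_{\ell-1}$ and $\sigma_r>16K\delta$. Under (ii), we have $\theta_\ell<8(r+1)/q=1/(9K)$ and $\sigma_r=1/2$. In both cases,
$$
\lambda\le\tfrac14,\qquad\lambda\sigma_\ell\theta_\ell<\delta,\qquad\lambda\sigma_r>4K\delta. \tag{12}
$$
In particular, $\theta_\ell<1/4$.

A *role* is a triple $(s,s',a)$ with $s,s'\in\{0,1\}$ and $a=(a_0,\dots,a_r)\in[q]^{r+1}$. There are $4G\le n$ roles, where $G=q^{r+1}$. Distribute the devices among the roles as evenly as possible, and let $n_i$ be the number of devices that have the role of device $i$. Then
$$
n/n_i\le\min\{n,8G\}\le S. \tag{13}
$$

### 2) The states of one input

An input has independent hidden variables $(\Lambda,A,Y,Y')$. The bits $Y,Y'$ and the address $A\in[q]^{r+1}$ are uniform. The level $\Lambda\in\{0,\dots,r+1\}$ satisfies $\Pr(\Lambda>\ell)=\sigma_\ell$ for $0\le\ell\le r$. The label of the input will be $Y$.

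For a device with role $(s,s',a)$, define states $X_0,\dots,X_{r+1}$ by
$$
X_\ell=\begin{cases}
* & \text{if }\ell<\Lambda\text{ and }a_{\le\ell}=A_{\le\ell},\\
? & \text{if }\ell<\Lambda\text{ and }a_{\le\ell}\ne A_{\le\ell},\\
* & \text{if }\ell=\Lambda\le r,\ a_{<\ell}=A_{<\ell}\text{ and }(s,s')=(Y,Y'),\\
Y & \text{otherwise.}
\end{cases}
$$
Thus $X_{r+1}=Y$. For $\ell\le r$, the first case has probability $\sigma_\ell q^{-\ell-1}$ and the third has probability $(\sigma_{\ell-1}-\sigma_\ell)q^{-\ell}/4$. The label is uniform in the first case and equals $s$ in the third. Hence
$$
\Pr(X_{r+1}\ne s\mid X_\ell=*)=\theta_\ell/2,\qquad\Pr(X_{\ell+1}=s\mid X_\ell=*)\ge1-\theta_\ell. \tag{14}
$$

Define a *history* $F_\ell$ as follows. If $\Lambda<\ell$, it records all the hidden variables. Otherwise it records only $A_{<\ell}$ and the fact that $\Lambda\ge\ell$. Then $F_0$ is constant, and $F_{\ell+1}$ determines $F_\ell$ and the level-$\ell$ states of all devices.

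**Lemma 4.** Fix a device and $\ell\le r$. The conditional law of $(X_{\ell+1},\dots,X_{r+1})$ given $(F_\ell,X_\ell)$ depends only on $X_\ell$. In particular, the states of each device form a Markov chain.

*Proof:* If $X_\ell\in\{0,1\}$, all later states equal $X_\ell$.

If $X_\ell=*$, then $\Lambda\ge\ell$ and $A_{<\ell}=a_{<\ell}$. Thus $F_\ell$ has only one possible value, and conditioning on it changes nothing.

If $X_\ell={?}$, the conditioning consists of $\Lambda>\ell$ and an event concerning $A$. The later states are $?$ before level $\Lambda$ and $Y$ from that level on. They depend only on $(\Lambda,Y)$, which is independent of $A$.

The Markov property follows because $F_\ell$ determines $X_0,\dots,X_{\ell-1}$. ∎

### 3) Trees and round elimination

Give each device a $p$-ary tree of depth $r+1$ and an independent uniform *true path* $w_i\in[p]^{r+1}$. The same paths are used for all inputs.

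Independently for each input, draw the hidden variables and place the states $X_0,\dots,X_{r+1}$ of device $i$ along $w_i$, starting at the root. Give every other node a state drawn independently from the state of its parent, using the transition law of that device's chain at that level. The *table* of device $i$ lists the states of all its nodes on all inputs. It does not mark the true path.

**Lemma 5.** Suppose that each device receives its own table, for any finite number of inputs. After $r$ rounds of $B$-bit messages, device 1 can guess $w_1$ with probability at most $1/p+r\sqrt{nB/p}$.

*Proof:* For $0\le\ell\le r$, define Game $\ell$ as follows. The public information $Z_\ell$ consists of the first $\ell$ coordinates of all true paths and the histories $F_\ell$ of all inputs. Device $i$ receives the table of the subtree rooted at its true node of depth $\ell$. After $r-\ell$ rounds, device 1 must guess the last coordinate of $w_1$. Let $\pi_\ell$ be the optimal success probability. It suffices to bound $\pi_0$.

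In Game $\ell$, write the table of device $i$ as $(R_i,U_{i,1},\dots,U_{i,p})$. Here $R_i$ lists the root states and $U_{i,j}$ is the table of the $j$th child's subtree. Let $J_i$ be the next coordinate of $w_i$, and put
$$
C_i=(Z_\ell,R_i,J_i),\qquad O_i=(U_{i,j})_{j\ne J_i},\qquad W=\big(Z_{\ell+1},(w_i)_i,(U_{i,J_i})_i\big).
$$
Note that $Z_{\ell+1}$ determines every $C_i$. We use two facts.

- **(F1)** Given $(Z_\ell,R_i)$, the index $J_i$ is uniform, and $J_i,U_{i,1},\dots,U_{i,p}$ are independent. Indeed, the hidden variables are independent of the paths. By Lemma 4, the states along the rest of the true path follow the same transitions as those on all other paths, so the conditional law of the subtree does not depend on which path is true.
- **(F2)** Given $W$, the decoy tables $O_1,\dots,O_n$ are independent, and the law of $O_i$ depends only on $(R_i,J_i)$. This holds by construction.

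By (F1), $\pi_r=1/p$.

Now let $\ell<r$, and take an optimal protocol for Game $\ell$. By fixing its coins, we may assume that it is deterministic. Let $\Pi_i$ be the first message of device $i$. By (F1) and the superadditivity of mutual information over independent variables,
$$
I(\Pi_i;U_{i,J_i}\mid C_i)=\frac1p\sum_{j=1}^pI(\Pi_i;U_{i,j}\mid Z_\ell,R_i)\le\frac{H(\Pi_i)}p\le\frac Bp, \tag{15}
$$
where information is measured in nats.

By (F2), the messages are independent given $W$, with laws $\Pr(\Pi_i\in\cdot\mid C_i,U_{i,J_i})$. Replace these laws by $\Pr(\Pi_i\in\cdot\mid C_i)$. The Kullback–Leibler divergence of the original joint law of $(W,\Pi_1,\dots,\Pi_n)$ from the new one is the sum over $i$ of the left-hand sides of (15). By Pinsker's inequality, the two laws are within total variation distance $\sqrt{nB/p}$.

This yields a protocol for Game $\ell+1$, in which device $i$ holds $U_{i,J_i}$ and all $C_i$ are public. The devices use public coins to draw the $\Pi_i$ independently from $\Pr(\Pi_i\in\cdot\mid C_i)$. Device $i$ privately draws $O_i$ from its original conditional law given $(C_i,U_{i,J_i},\Pi_i)$, choosing arbitrarily if this condition has probability zero. They then run the remaining $r-\ell-1$ rounds.

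By (F2), and because each message depends only on $Z_\ell$ and its sender's table, these draws reproduce the original conditional law of $(O_i)_i$ given $(W,\Pi_1,\dots,\Pi_n)$ wherever that law is defined. Hence $\pi_\ell\le\pi_{\ell+1}+\sqrt{nB/p}$. Summing over $\ell$ proves the lemma. ∎

### 4) The learning instance

Let $\mathcal X=[N]$, where $\lambda N$ is an integer. The first $\lambda N$ inputs are *regular*. They are generated as above and have label $Y$. The other inputs are *fillers*, on which the label and all predictions are 0.

Each leaf of the tree of device $i$ defines a model, which predicts the state of that leaf on each regular input. These models form $\mathcal H_i$. Thus $\ln|\mathcal H_i|\le(r+1)\ln p$, and the leaf $w_i$ is $f^\star$.

A regular input is *owned* by the devices with role $(Y,1-Y',A)$. On regular inputs, set $\nu_i(x)=n/n_i$ if $i$ owns $x$, and $\nu_i(x)=0$ otherwise. Let $\kappa_i=\frac1N\sum_{x\text{ regular}}\nu_i(x)$. The average of the $\kappa_i$ is exactly $\lambda$. By the law of large numbers and (13), as $N\to\infty$,
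$$
\kappa_i\to\frac{\lambda n}{4Gn_i}\le2\lambda\le\frac12 .
$$
On fillers, set $\nu_i=(1-\kappa_i)/(1-\lambda)$. Whenever all $\kappa_i\le1$, the measures $\mu_i(x)=\nu_i(x)/N$ are probability measures, their average $\mu$ is uniform, and the skew is at most $S$.

Consider a leaf other than $w_i$, and let $\ell\le r$ be the depth of its last node on the true path.

*Local error.* An input owned by $i$ has label $s$. Its state $X_\ell$ is $*$ if $\Lambda>\ell$ and is $s$ otherwise. Ownership is independent of $\Lambda$, and the state of the leaf is an independent continuation of the chain from $X_\ell$. By (14) and (12), the local error of the leaf converges to a limit of at most
$$
2\lambda\cdot\sigma_\ell\cdot\theta_\ell/2<\delta .
$$

*Global error.* Given $\Lambda>\ell$, the label $Y$ is uniform and independent of $X_\ell$, and hence of the state of the leaf. The global error of the leaf therefore converges to a limit of at least
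$$
\lambda\sigma_\ell/2\ge\lambda\sigma_r/2>2K\delta .
$$

Call the instance *valid* if all $\kappa_i\le1$, every model has local error at most $\delta$, and every leaf other than a true one has global error above $2K\delta$. There are finitely many leaves, so the probability of validity tends to 1 as $N\to\infty$. The hard distribution is this construction conditioned on validity, with $N$ sufficiently large. Assumption 2 then holds for every outcome of the local datasets.

### 5) Proof of part (a)

Take $p=\lfloor e^{d/(r+1)}\rfloor$. Let the trainers minimize exactly, with a fixed tie-breaking rule, and choose $N$ so that validity has probability at least $1/2$. Suppose that a protocol succeeds with probability $\pi$.

Devices that hold only their tables can simulate it as follows. They draw $\mathcal D_{\rm s}$ with public coins, which is exact because $\mu$ is uniform. They also use public coins to guess all $nm$ local samples, choosing the inputs and the labels uniformly.

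On a valid instance, each outcome of the true local datasets has probability at most $(S/N)^{nm}$, and it is guessed with probability $(2N)^{-nm}$. Hence, with probability at least $\frac12(2S)^{-nm}\pi$, the instance is valid and the simulation succeeds. Device 1 then recovers $w_1$ as the unique leaf within $\mu$-distance $K\delta$ of its output. Lemma 5 gives
$$
\pi\le2(2S)^{nm}\Big(\frac1p+r\sqrt{\frac{nB}p}\Big).
$$
For $B\le e^{d/(2r+2)}$, this tends to 0 as $d\to\infty$.

### 6) Proof of part (b)

Build the instance with branching number $P=\lceil e^{8m\delta}\rceil$, so that $\ln|\mathcal H_i|\le d$ for large $m$. Put $p=\lceil e^{m\delta}\rceil$. We will confine each trainer to a $p$-ary subtree whose leaves all fit the local data.

For fixed $m$ and $M$, first let $N\to\infty$. The sampled inputs are distinct with probability tending to 1. The probability of privately drawing a given regular input depends only on the hidden variables of that input. For a filler, it depends only on $\kappa_i$, which converges to a constant. Consequently, up to a total variation error tending to 0, the following hold given the true paths. The private samples, together with their states, are independent. The states on the regular public inputs follow the law of Step 3, independently of the private samples and their states. We choose $N$ so large that this error and the probability of invalidity are $o(1)$ as $m\to\infty$.

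Fix a device and its true node at depth $\ell\le r$. On each of the device's regular private samples, the label is $s$ and this node has state $s$ or $*$. Let $m_\ell$ be the number of samples with state $*$. Each sample is counted with probability at most $2\lambda\sigma_\ell$. By (12) and the law of large numbers, $m_\ell\theta_\ell\le3m\delta$ with probability $1-o(1)$.

Call a child of this node *clean* if it is off the true path and has state $s$ on all these regular private samples. Every leaf below a clean child fits $\mathcal D_i$, because the state $s$ is absorbing. Given the states of the parent, the $P-1$ children off the path are clean independently. By (14), each is clean with probability at least
$$
(1-\theta_\ell)^{m_\ell}\ge e^{-2\theta_\ell m_\ell}\ge e^{-6m\delta}.
$$
The expected number of clean children is thus at least $e^{2m\delta}-1$. By Chebyshev's inequality, with probability $1-o(1)$, each of the $n(r+1)$ internal true nodes has at least $p-1$ clean children.

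On this event, keep the true child and $p-1$ clean children of every internal true node. Below each kept clean child, keep a fixed $p$-ary subtree. Relabel the children of every kept node by an independent uniform permutation of $[p]$. Let the trainer return the first kept leaf of minimum cost. All kept leaves lie in $\mathcal V_i$, and one of them is $f^\star$, so Assumption 1 holds. Outside this event, use exact minimization over $\mathcal V_i$.

The selection uses only the true paths, the states on private samples and independent coins. Therefore, up to $o(1)$ in total variation, the relabeled true paths and the kept tables on the regular public inputs have the law in Lemma 5.

These tables determine all answers of the trainers on $\mathcal D_{\rm s}$, so devices holding them can simulate any black-box protocol. On a valid instance, such a protocol succeeds only if device 1 outputs its true leaf. By Lemma 5, its success probability is at most $1/p+r\sqrt{nB/p}+o(1)$. This is $o(1)$ for $B\le e^{m\delta/2}$. ∎

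## Appendix G. Proof of Proposition 2

We work on the event of Lemma 1. In the first round, the devices exchange the predictions of arbitrary $b_i\in\mathcal V_i$. Let $\mathcal U_i$ be the set of public points where no other device predicts $b_i(x)$. Device $i$ trains $g_i$ with cost $\mathbb 1[x\in\mathcal U_i]\,\mathbb 1[y=b_i(x)]$. In the second round, it *confirms* the points of $\mathcal U_i$ where $g_i=b_i$.

The common label is a confirmed prediction if one exists. Otherwise it is a prediction shared by at least two devices, if one exists. Remaining cases and ties are settled by a fixed rule.

Since $\frac1n\sum_i\nu_i\equiv1$, (4) implies that any choice of one model per device is simultaneously wrong on at most an $\varepsilon$ fraction of $\mathcal D_{\rm s}$. We exclude three kinds of points.

- Points where all $b_i$ are wrong have mass at most $\varepsilon$.
- At points of $\mathcal U_i$ where $b_i$ is correct but unconfirmed, $g_i$ and all $b_j$ with $j\ne i$ are wrong. These points have mass at most $\varepsilon$ for each $i$.
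- By (1), $g_i$ changes at least as many points of $\mathcal U_i$ as $b_i$ gets wrong there. Thus the wrong but confirmed points are no more numerous than the correct but unconfirmed ones. They also have mass at most $\varepsilon$ for each $i$.

At every remaining point, some $b_i$ is correct, and a lone prediction is confirmed exactly when it is correct. Since $n\le3$, at most one label is shared by two or more devices. The common label is therefore correct at these points, and its empirical error is at most $7\varepsilon$. Distilling it and applying (2) and (5) gives global error at most $28\varepsilon+2\delta=86\,\delta$. ∎
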